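# Read-$k$ Testing and the Inapproximability of Arithmetic Formula Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** An $n$-variate polynomial that depends on all its variables needs a formula with at least $n$ leaves. Read-once testing decides efficiently whether $n$ leaves suffice. We show that this has no approximate version. For all constants $\varepsilon, C>0$ and over every field, it is NP-hard to tell polynomials that have a formula with $(1+\varepsilon)n$ leaves from those that need more than $Cn$. Hence the minimum size of an unrestricted arithmetic formula is NP-hard to approximate within any constant factor. The reduction is deterministic, and it outputs a multilinear polynomial of constant degree as a list of monomials.

More precisely, for some $\eta>0$ and every large constant $k$, it is NP-hard to tell multilinear read-$k$ polynomials from those that need $k^{1+\eta}n$ leaves. We also show that read-$k$ testing is NP-hard for every $k\ge3$.

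The proofs rest on a composition theorem for arithmetic formulas of linear size, in the spirit of the Karchmer–Raz–Wigderson conjecture.

**Key words and phrases:** formula minimization, bounded-read formulas, reconstruction, hardness of approximation, composition

## 1 Introduction

The *size* of an arithmetic formula is the number of its leaves that are labelled by variables. A formula is *read-$k$* if each variable labels at most $k$ leaves.

Shpilka and Volkovich [20] introduced *read-once testing*: decide whether a given polynomial has a read-once formula, and find one if it does. Randomized reconstruction [8] solves this problem in polynomial time. They showed that identity testing, for a slightly larger class than the one containing the input, gives a deterministic solution. Reconstruction of read-once formulas has since been fully derandomized [16].

A read-once formula is as small as a formula can be, so read-once testing is the first case of formula minimization. The next case is that of polynomials with formulas of linear size, such as read-$k$ polynomials. Identity testing does extend to multilinear read-$k$ formulas [2], and Volkovich [22] asked whether they can also be characterized and reconstructed. One might at least hope to find a formula within a constant factor of the smallest. We show that even this is NP-hard.

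### 1.1 Our results

All our reductions are deterministic, and their output does not depend on the field. The lower bounds allow any depth, any constants and any cancellations.

#### 1.1.1 Minimization and reconstruction

**Theorem 1.1.** *There is $\eta>0$ such that, for every sufficiently large $k$, there are a constant $d$ and a polynomial-time algorithm with the following behavior. Given a 3-CNF $\varphi$, it lists the monomials of an $n$-variate multilinear polynomial $g$ of degree at most $d$ with coefficients in $\{0,1\}$. Over every field:*

1. *if $\varphi$ is satisfiable, then $g$ has a multilinear read-$k$ formula;*
2. *if $\varphi$ is unsatisfiable, then every formula for a non-zero multiple of $g$ has size at least $k^{1+\eta}n$.*

In particular, neither formula size nor the least possible number of reads has a constant-factor approximation unless $\mathrm P=\mathrm{NP}$. Since the degree is constant, this holds even when the input is the full coefficient vector. Padding moves the hardness down to almost read-once polynomials.

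**Theorem 1.2.** *For every field and all $\varepsilon,C>0$ there is $d$ for which the following problem is NP-hard. Given the coefficients of a multilinear polynomial of degree at most $d$ that depends on $n$ variables, distinguish formula size at most $(1+\varepsilon)n$ from formula size greater than $Cn$.*

**Corollary 1.3.** *Let the field be finite or $\mathbb Q$, and let $k$ be sufficiently large. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, given black-box access to an $n$-variate multilinear read-$k$ formula, finds an equivalent formula of size less than $k^{1+\eta}n$.*

#### 1.1.2 Read-$k$ testing

**Theorem 1.4.** *For every field and every $k\ge3$, it is NP-hard to decide whether the polynomial computed by a given formula has a read-$k$ formula. For $k=3$, it is NP-hard to distinguish polynomials with a multilinear read-3 formula from multilinear polynomials with no read-3 formula at all.*

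The case $k=2$ remains open. The degree $d$ above comes from Ramsey's theorem and is very large. We do not treat division gates, or approximation factors that grow with $n$.

### 1.2 Related work

Minimization is known to be NP-hard for several restricted algebraic models. These include tensor rank [11], Waring rank [19], linear straight-line programs [7], orbits of sparse polynomials [3] and read-once oblivious branching programs [4]. Large approximation gaps are known in some cases, as in [3]. For tensor rank, the gap in [5, 21] is a constant slightly above one. We know of no earlier result that excludes every constant factor for unrestricted arithmetic formulas. For Boolean formulas, Ilango [13] proved that exact minimization from a truth table is hard under the Exponential Time Hypothesis.

Karchmer, Raz and Wigderson [15] proposed that Boolean formula complexity is roughly multiplicative under composition. A strong form of their conjecture was recently refuted [14]. Our composition theorem is an amortized arithmetic statement. It places a long product between the outer and inner polynomials, and it needs a bounded number of reads.

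Several ingredients of our proofs are classical:

- Restricting a linear-size formula to a regular shape goes back to Hodes and Specker [12]; see also [18].
- The Erdős–Szekeres theorem was applied to bounded-read algebraic models in [1].
- The dimension argument in Lemma 4.4 is modelled on the standard proof that irreducible sets containing the identity generate a closed subgroup [6].
- Even cycles as choice gadgets, and amplification of a gap by self-composition, both appear in [10].

### 1.3 Techniques

We first construct a polynomial $f$ whose weighted formula size is hard to approximate within a factor slightly above one. We then compose $f$ with itself. The difficulty is to show that a formula for the composition cannot do much better than substitution.

To this end we replace each variable $x_i$ of $f$ by a *product* $G_i$ of many disjoint copies of an inner polynomial $g$. Consider a linear-size formula for the result. By a Ramsey argument, a few selected variables from $G_i$ enter the formula only along a bounded number of paths. Each path computes a composition of affine maps.

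These compositions sweep out a variety in an algebraic group of bounded dimension. We show that this variety has a one-parameter symmetry that rescales $G_i$. The symmetry changes only those paths that carry a subformula divisible by one particular copy of $g$. Using its parameter as the variable $x_i$, we obtain a formula for a multiple of $f$. Each occurrence of $x_i$ in it is paid for by a separate computation of a multiple of that copy of $g$.

### 1.4 Organization

Sections 2 and 3 contain the definitions and describe the outer polynomials. Section 4 proves the auxiliary lemmas, and Section 5 proves the composition theorem. Theorems 1.1 and 1.2 and Corollary 1.3 are proved in Section 6, and Theorem 1.4 in Section 7.

## 2 Preliminaries

Our upper bounds use no constants other than $1$, and lower bounds over a field hold over its subfields. We therefore assume that $\mathbb F$ is algebraically closed. We write $[n]=\{1,\dots,n\}$.

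### 2.1 Factors

The factors of a multilinear polynomial are variable-disjoint. A factorization along a given partition of the variables exists exactly when the corresponding coefficient matrix has rank one. So an irreducible multilinear polynomial stays irreducible over every extension field.

We use Gauss's lemma in the following form. Let $g\in\mathbb F[X,Y]$ be irreducible and depend on $X$. Then $g$ is irreducible over $\mathbb F(Y)$. Moreover, if $g$ divides $Q\in\mathbb F[X,Y]$ over an extension of $\mathbb F(Y)$, then it divides $Q$ over $\mathbb F$.

### 2.2 Algebraic groups

**Fact 2.1** (see [6]). *Over an algebraically closed field $\mathbb K$, the following hold for varieties and linear algebraic groups.*

1. *The image of a morphism contains a dense open subset of its closure.*
2. *The stabilizer of a closed subset of a group under right translation is a closed subgroup. So is the image of a closed subgroup under a homomorphism of algebraic groups.*
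3. *A closed subgroup of $(\mathbb K^*)^r$ is the common kernel of the characters $t\mapsto\prod_j t_j^{n_j}$ that are trivial on it.*
4. *A closed subgroup contains the semisimple part of each of its elements.*

### 2.3 A gap problem

Feige, Halldórsson, Kortsarz and Srinivasan [9], building on Petrank [17], proved the following. For some $\varepsilon_0>0$, 3-SAT reduces in polynomial time to distinguishing 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least an $\varepsilon_0$ fraction of the edges monochromatic.

**Lemma 2.2.** *For some $\delta_0>0$, 3-SAT reduces to distinguishing 3-colorable 7-regular graphs on $\nu$ vertices, where $3\mid\nu$, from those with independence number at most $(1/3-\delta_0)\nu$.*

*Proof.* Take the Cartesian product of the 5-regular graph with a triangle. A proper coloring $c$ of the original graph gives the proper coloring $(v,a)\mapsto a-c(v) \bmod 3$ of the product.

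An independent set in the product is a proper partial coloring of the original graph. Each uncolored vertex meets five edges. So in the negative case at least an $\varepsilon_0/2$ fraction of the vertices is uncolored. Take $\delta_0=\varepsilon_0/6$. ∎

## 3 Our model

### 3.1 Formulas and feasible vectors

A *formula* $\Phi$ is a rooted tree in which each internal node has two children and is labelled by $+$ or $\times$. Leaves are labelled by variables or field elements. The subformula rooted at $v$ is $\Phi_v$. A formula is *multilinear* if the two children of each product gate contain disjoint sets of variables.

By merging constants, a formula of size $s\ge1$ can be written with $O(s)$ nodes. Our constant-factor inapproximability therefore also holds if all nodes are counted.

A *power formula* may also have leaves $x^e$ with $e\ge1$. Such a leaf counts as one occurrence of $x$. This is a restricted form of the preprocessing in [20].

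**Definition 3.1.** Let $g$ be irreducible. We denote by $\mu(g)$ the least size of a formula for a non-zero multiple of $g$. We denote by $\operatorname{occ}_\Phi(g)$ the largest number of pairwise disjoint subformulas of $\Phi$ that each compute a non-zero multiple of $g$.

**Observation 3.2.** The variables of $g$ label at least $\operatorname{occ}_\Phi(g)\cdot\mu(g)$ leaves of $\Phi$.

Indeed, in each of these subformulas we can fix the other variables while keeping the output non-zero.

**Definition 3.3.** Let $f\in\mathbb F[x_1,\dots,x_n]$ and $T\subseteq[n]$. A vector $(r_i)_{i\in T}$ is *feasible* for $f$ if, over some extension field of $\mathbb F(x_j:j\notin T)$, a non-zero multiple of $f$ has a power formula with at most $r_i$ occurrences of $x_i$ for every $i\in T$.

**Definition 3.4.** A *product composition* of $f$ is a polynomial $f(G_1,\dots,G_n)$ in which each $G_i$ is a non-empty product of irreducible polynomials. These are the *factors of block $i$*. All factors, in all blocks, must be pairwise variable-disjoint.

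### 3.2 Polynomials of set systems

For a family $\mathcal C$ of non-empty subsets of a finite non-empty set $J$, with $0\notin J$, define
$$f_{\mathcal C}=z_0+\sum_{j\in J}z_j\prod_{C\in\mathcal C:\ j\in C}x_C .$$

**Lemma 3.5.** *The polynomial $f_{\mathcal C}$ is irreducible, and so is each of its product compositions with multilinear factors.*

*Proof.* The first claim is a special case of the second. Suppose the composition is $PQ$, with $P$ and $Q$ non-constant. Any variable of $P$ and any variable of $Q$ then appear together in some monomial. No monomial meets two different $z$-blocks, so all variables of the $z$-blocks lie in one factor, say $P$. Fix these variables so that the block of $z_0$ equals $1$ and the other $z$-blocks vanish. Then $Q$ divides $1$, a contradiction. ∎

A *hierarchy* on $J$ is a rooted binary tree with leaf set $J$. A *clade* is the set of leaves below a node. Any family of sets that are pairwise nested or disjoint consists of clades of some hierarchy.

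**Observation 3.6.** Suppose that, in some hierarchy, each $C\in\mathcal C$ is a disjoint union of $r_C$ clades. Then $f_{\mathcal C}$ has a multilinear formula that reads each $z_j$ once and each $x_C$ exactly $r_C$ times.

To see this, add up the $z_j$ along the hierarchy, and multiply by $x_C$ at the top of each clade used for $C$. The next lemma is a converse.

**Lemma 3.7.** *Let $J'\subseteq J$ with $|J'|\ge2$. Let $T$ consist of the variables $z_j$ for $j\in J'$, together with some variables $x_C$ for which $C\subseteq J'$. Suppose $r$ is feasible on $T$ and equals $1$ on these $z_j$. Then $J'$ has a hierarchy in which each of these sets $C$ is a union of at most $r_C$ clades.*

*Proof.* Let $\Psi$ be a power formula witnessing feasibility. Over its field of constants, $f_{\mathcal C}=c+\sum_{j\in J'}m_jz_j$. Here $m_j$ is a non-zero constant times the product of those $x_C\in T$ with $j\in C$. Each $z_j$ has exactly one leaf, say $z_j^{e_j}$.

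Fix $i\in J'$ and write $\Psi=U_iz_i^{e_i}+V_i$, where $U_i\ne0$ and $V_i$ are free of $z_i$. Since $\Psi$ vanishes wherever $f_{\mathcal C}$ does,
$$V_i=-U_i\cdot\Big(-\frac{c+\sum_{j\ne i}m_jz_j}{m_i}\Big)^{e_i}.$$
Comparing degrees in $z_j$ gives $\deg_{z_j}U_i+e_i\le e_j$ for all $j\ne i$. As $i$ was arbitrary, all the exponents equal a single $e$, and every $U_i$ is free of the $z$-variables. Comparing coefficients of $z_j^e$ now gives
$$U_j=\pm U_i\,(m_j/m_i)^e. \tag{3.1}$$

The polynomial $U_j$ is the product of the off-path children of the product gates on the path from the leaf of $z_j$ to the root. Each such child thus computes a non-zero polynomial free of the $z$-variables. It contains no $z$-leaf, since otherwise $\Psi$ would not depend on the variable at that leaf.

Take the hierarchy induced by the $z$-leaves, and fix $C$. If $C=J'$, then $C$ is a clade and $r_C\ge1$, so assume $C\ne J'$. Mark a product gate if one child contains a $z$-leaf and the other is divisible by $x_C$. These other children are maximal subformulas without $z$-leaves. They are therefore disjoint, so at most $r_C$ gates are marked.

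By (3.1), the multiplicity of $x_C$ in $U_j$ is some $o\ge0$ for all $j\notin C$, and is $o+e$ for all $j\in C$. Hence each $j\in C$ has a lowest marked ancestor $v$. Every $z$-leaf below $v$ has multiplicity at least $o+e$, so it belongs to $C$. Thus $C$ is a union of clades of marked gates. ∎

## 4 Auxiliary lemmas

### 4.1 Combs

For a node $v$ of a binary tree $\Phi$ and a proper descendant $u$, the *segment* $[v,u)$ is the set of nodes of $\Phi_v$ outside $\Phi_u$. It is connected. A path can enter it only at $v$ or at the parent of $u$, which we call its *boundary nodes*.

Let $\Lambda_1,\dots,\Lambda_m$ be disjoint sets of leaves. A *comb* for this sequence is a segment $[v_0,v_m)$ divided into consecutive segments $[v_0,v_1),\dots,[v_{m-1},v_m)$, called *teeth*. The teeth are numbered $1,\dots,m$, either downwards or upwards. We require that tooth $s$ contain no leaf of $\Lambda_t$ for $t\ne s$.

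A *comb system* is a family of disjoint combs that covers $\bigcup_s\Lambda_s$. We always discard combs that miss this union. By merging teeth, a comb for a sequence is also a comb for each non-empty subsequence and for its reverse.

**Lemma 4.1.** *For all $K,m,b$ there is $\mathcal N(K,m,b)$ with the following property. Let $B$ be a set of at most $b$ nodes. Among any $\mathcal N(K,m,b)$ disjoint sets of at most $K$ leaves each, some $m$, suitably ordered, have a system of at most $K$ combs that avoids $B$.*

*Proof.* We use induction on $K$. If $m$ of the sets are empty, take them with the empty system. This covers $K=0$.

Otherwise choose a leaf from each non-empty set. Walk down from the root, always entering a child that has at least half of the remaining chosen leaves. Record each node whose other child also has a chosen leaf. If there are enough sets, this yields an arbitrarily long descending sequence of nodes $a_1,a_2,\dots$ and distinct sets $\Lambda_1,\Lambda_2,\dots$ such that $\Lambda_i$ meets $[a_i,a_{i+1})$.

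Let $n(i,t)$ be the number of leaves of $\Lambda_i$ below $a_t$. Color each pair $i<t$ by $(n(i,t),n(t,i))$. Put $N'=\mathcal N(K-1,m^2,b+2)$ and $m'=(b+1)N'$. Ramsey's theorem gives a homogeneous set $t_0<\dots<t_{2m'}$.

Within this set, $n(t_{2s-1},\cdot)$ is constant on the indices before $t_{2s-1}$ and constant on those after it. Hence $\Lambda_{t_{2s-1}}$ meets the segment $[a_{t_{2s-2}},a_{t_{2s}})$ and none of the other $m'-1$ segments of this form. Some $N'$ consecutive segments avoid $B$. They form a comb $D$ for $N'$ of the sets, and $D$ meets each of these sets.

Remove the leaves in $D$ from these $N'$ sets. Apply the induction hypothesis, with the boundary nodes of $D$ added to $B$. We obtain $m^2$ sets and at most $K-1$ further combs. Each new comb contains a leaf outside $D$ and avoids the boundary of $D$, so it is disjoint from $D$. In particular it contains no removed leaf.

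By the Erdős–Szekeres theorem, on some $m$ of the sets the new order agrees with the order along $D$ or with its reverse. Keep these sets. ∎

**Lemma 4.2.** *In Lemma 4.1, $c(K,m)\cdot(|B|+1)^K$ sets suffice, for a constant $c(K,m)$.*

*Proof.* Add the root to $B$ and close under least common ancestors. The resulting set $B'$ has at most $2|B|+2$ nodes. The forest $\Phi-B'$ has at most $2|B'|$ components, and each is adjacent to at most two nodes of $B'$.

Discard the at most $|B'|$ sets that meet $B'$. Classify the others by the components they meet. There are at most $(2|B'|+1)^K$ classes, so for large enough $c(K,m)$ one class has $\mathcal N(K,m,2K)$ members. Apply Lemma 4.1 to this class, avoiding the at most $2K$ neighbors of its components. Each resulting comb lies inside a component, so it avoids $B$. ∎

From now on we identify a variable with the set of leaves that it labels.

**Lemma 4.3.** *For all $K,m$ there is $c$ with the following property. Let $\mathcal W_1,\dots,\mathcal W_q$ be disjoint sets of at least $cq^{2K}$ variables each, where every one of these variables labels at most $K$ leaves. Then each $\mathcal W_i$ contains a sequence of $m$ variables with a system of at most $K$ combs, such that all combs of all $q$ systems are pairwise disjoint.*

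*Proof.* Keep exactly $M=cq^{2K}$ variables from each set and mark their leaves. There are at most $qKM$ marked leaves. Repeatedly take a lowest node with more than $M/(2qK)$ marked leaves remaining in its subtree, put it in $B$, and delete its subtree. Then $|B|\le2q^2K^2$, and each component of $\Phi-B$ has at most $M/(2qK)$ marked leaves.

We construct the systems in turn, all avoiding $B$. The earlier combs contain at most $M/2$ marked leaves in total. So at least $M/2$ variables of $\mathcal W_i$ have no leaf in them. Apply Lemma 4.2 to these variables, avoiding $B$ and the boundary nodes of the earlier combs. This is possible if $c\ge2c(K,m)(5K^2)^K$. As in Lemma 4.1, the new combs are disjoint from the earlier ones. ∎

### 4.2 Rescaling a product

Let $\mathbb K$ be algebraically closed, and suppose $\xi\in\mathbb K^*$ is not a root of unity. Let $m\ge2p+2$. For $j\in[p]$ and $s\in[m]$, consider affine maps
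$$\phi_{j,s}(w_s):\ y\mapsto A_{j,s}(w_s)\,y+D_{j,s}(w_s),$$
where $A_{j,s}\neq0$ and $D_{j,s}$ are univariate polynomials. Let $\phi_j(\bar w)$ be the composition of $\phi_{j,1},\dots,\phi_{j,m}$, in increasing or decreasing order. The direction may depend on $j$.

Let $G(\bar w)=\prod_s\ell_s(w_s)$, where $\ell_s$ has degree one and root $a_s$.

**Lemma 4.4.** *There are an index $s\in[m]$ and a dense open set $O\subseteq\mathbb K^m$ with the following property. Let $e_j$ be the multiplicity of $a_s$ as a root of $A_{j,s}$. For each $\bar b\in O$ there are maps*
$$\psi_j(x):\ y\mapsto\alpha_j+\beta_jx^{e_j}(y-\zeta_j)\qquad(\alpha_j,\beta_j,\zeta_j\in\mathbb K)$$
*such that:*

1. *$\psi_j(G(\bar b))=\phi_j(\bar b)$ for all $j$;*
2. *for all but finitely many $x\in\mathbb K$, some $\bar b'\in\mathbb K^m$ satisfies $G(\bar b')=x$ and $\phi_j(\bar b')=\psi_j(x)$ for all $j$.*

*Proof.* Let $\Gamma_j$ be the group of invertible affine maps of $\mathbb K$, or its opposite group, according to the direction of $\phi_j$. The group $\Gamma=\mathbb K^*\times\Gamma_1\times\dots\times\Gamma_p$ has dimension $2p+1$.

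Let $U_s\subseteq\mathbb K$ be the cofinite set on which $\ell_s$ and all the $A_{j,s}$ are non-zero. For $b\in U_s$ put
$$\gamma_s(b)=(\ell_s(b),\phi_{1,s}(b),\dots,\phi_{p,s}(b))\in\Gamma .$$
Then
$$\gamma_1(b_1)\cdots\gamma_m(b_m)=(G(\bar b),\phi_1(\bar b),\dots,\phi_p(\bar b)).\tag{4.1}$$

**A stabilizer.** Let $X_0=\{1\}$, and let $X_s$ be the closure of $\gamma_1(U_1)\cdots\gamma_s(U_s)$. These sets are irreducible, and $X_{s-1}\gamma_s(b)\subseteq X_s$ for all $b\in U_s$. Since $m>\dim\Gamma$, some $s$ has $\dim X_{s-1}=\dim X_s$. Fix this $s$.

Then $X_{s-1}\gamma_s(b)=X_s$ for every $b\in U_s$. So the closed subgroup $\Sigma=\{h:X_sh=X_s\}$ contains $\gamma_s(b_0)^{-1}\gamma_s(b)$ for all $b_0,b\in U_s$.

**A one-parameter subgroup.** Let $\pi:\Gamma\to(\mathbb K^*)^{p+1}$ record the first coordinate and the slopes of the affine maps. Suppose a character with exponents $n_0,\dots,n_p$ is trivial on $\pi(\Sigma)$. Then the rational function $\ell_s^{n_0}\prod_jA_{j,s}^{n_j}$ is constant. Its order at $a_s$ is therefore zero, that is, $n_0+\sum_jn_je_j=0$. By Fact 2.1(2) and (3), some $h\in\Sigma$ satisfies
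$$\pi(h)=(\xi,\xi^{e_1},\dots,\xi^{e_p}).$$

If $e_j>0$, the $j$-th affine map in $h$ has slope different from $1$, so it has a fixed point $c_j$. If $e_j=0$, it is a translation, and we put $c_j=0$. Define a homomorphism $\lambda:\mathbb K^*\to\Gamma$ by
$$\lambda(x)=\big(x,\ (y\mapsto x^{e_j}(y-c_j)+c_j)_{j\in[p]}\big).$$
Translations are unipotent, and invertible affine maps with a fixed point are semisimple. So $\lambda(\xi)$ is the semisimple part of $h$, and it lies in $\Sigma$. The closed set $\lambda^{-1}(\Sigma)$ contains the infinitely many powers of $\xi$, so it is all of $\mathbb K^*$.

**Inserting the subgroup.** The image of the map (4.1) contains a dense open subset $\Omega$ of $X_m$. Let $O$ be the preimage of $\Omega$. For $\bar b\in O$ and $x\in\mathbb K^*$, consider
$$\gamma_1(b_1)\cdots\gamma_s(b_s)\cdot\lambda\big(x/G(\bar b)\big)\cdot\gamma_{s+1}(b_{s+1})\cdots\gamma_m(b_m).$$
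This element lies in $X_m$, because $\lambda$ stabilizes $X_s$. Its first coordinate is $x$, and its other coordinates are maps $\psi_j(x)$ of the stated form. At $x=G(\bar b)$ it equals (4.1), which proves item 1. At that value it lies in the open set $\Omega$, so it lies in $\Omega$ for all but finitely many $x$. This proves item 2. ∎

## 5 The composition theorem

A factor $g$ of a product composition is *$K$-light* in a formula $\Phi$ if $g$ has degree one in some variable that labels at most $K$ leaves of $\Phi$.

**Theorem 5.1.** *For every $K\ge1$ there is an integer $c_K$, independent of the field, with the following property. Let $f$ be irreducible and multilinear, and let it depend on all of $x_1,\dots,x_n$. Let $\Phi$ compute a non-zero multiple of a product composition $f(G_1,\dots,G_n)$. Let $T\subseteq[n]$ have size $q\ge2$. For each $i\in T$, let $S_i$ be a set of at least $c_Kq^{2K}$ factors of block $i$ that are $K$-light in $\Phi$.*

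*Then there are $g_i\in S_i$ such that $(\operatorname{occ}_\Phi(g_i))_{i\in T}$ is feasible for $f$.*

*Proof.* We may assume that no node of $\Phi$ computes zero. Indeed, the parent of a highest such node is a sum gate, which can be replaced by its other child. This increases neither the numbers of reads nor $\operatorname{occ}$.

**Selecting variables.** From each factor in $S_i$ choose a variable that witnesses lightness. Apply Lemma 4.3 with $m=2K+2$, and let $c_K$ be its constant. For each $i\in T$ we obtain variables $w_{i,1},\dots,w_{i,m}$, belonging to factors $g_{i,1},\dots,g_{i,m}\in S_i$, and a system of at most $K$ combs.

Let $\mathbb K$ be an algebraically closed field that contains the rational functions in all the unselected variables and has an element of infinite multiplicative order. We view $\Phi$ as a formula over $\mathbb K$ in the selected variables.

The blocks $G_j$ with $j\notin T$ are algebraically independent elements of $\mathbb K$. So the map $x_j\mapsto G_j$ makes $\mathbb K$ an extension of $\mathbb F(x_j:j\notin T)$. By Section 2.1, $f$ becomes an irreducible polynomial $P\in\mathbb K[x_i:i\in T]$, and it depends on all $q$ variables.

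For $i\in T$, the block $G_i$ is a product of degree-one polynomials, one in each $w_{i,s}$. The systems are disjoint, and each covers all leaves of its own variables. Hence tooth $s$ of a comb of block $i$ contains no selected variable other than $w_{i,s}$.

A tooth $[v,u)$ expresses the value at $v$ as an affine function of the value at $u$. The slope is the product of the off-path children of the product gates between $u$ and $v$, so it is non-zero. Lemma 4.4 therefore applies to the combs of each block. It gives an index $s_i$ and a dense open set $O_i$. Put $g_i=g_{i,s_i}$.

**A formula for a multiple of $f$.** Choose points $\bar b_i\in O_i$ on which $\Phi$ is non-zero. Replace each comb of block $i$ by its map $\psi_j(x_i)$. No selected variable remains, so we obtain a power formula $\Psi$ over $\mathbb K$ in the variables $x_i$, $i\in T$. By item 1 of Lemma 4.4, $\Psi\ne0$.

By item 2, there are finite sets $E_i\subseteq\mathbb K$ with the following property. Whenever $x_i\notin E_i$ for all $i$, the value $\Psi(\bar x)$ equals the value of $\Phi$ at a point where $G_i=x_i$ for all $i\in T$. If also $P(\bar x)=0$, this value is zero. Thus
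$$\Psi\cdot\prod_{i\in T}\prod_{a\in E_i}(x_i-a)$$
vanishes on all zeros of $P$. Since $P$ is irreducible and depends on at least two variables, the Nullstellensatz gives $P\mid\Psi$.

**Counting occurrences.** The variable $x_i$ occurs in $\Psi$ once for each comb of block $i$ with $e_j>0$. In such a comb, $g_i$ divides the slope of tooth $s_i$ over $\mathbb K$. So it divides one of the off-path subformulas inside that tooth, and by Gauss's lemma it does so over $\mathbb F$. These subformulas are non-zero, and they are disjoint because they lie in different combs. Hence $x_i$ occurs at most $\operatorname{occ}_\Phi(g_i)$ times. ∎

## 6 Hardness of formula minimization

### 6.1 The outer polynomial

Let $H=(V,E)$ be a 7-regular graph on $\nu$ vertices, as in Lemma 2.2. Put $J=V\times\mathbb Z_{14}$, and number the neighbors of each vertex $0,\dots,6$. The family $\mathcal C$ has two kinds of sets.

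- For each $v$ and $a$, it contains the *pair* $Q_{v,a}=\{(v,a),(v,a+1)\}$. We call the pair even or odd according to the parity of $a$.
- For each ordered pair $(u,v)$ of adjacent vertices, it contains the *arc set* $C_{uv}=Q_{u,2a}\cup Q_{v,2b+1}$. Here $v$ is neighbor $a$ of $u$, and $u$ is neighbor $b$ of $v$.

Each pair is a half of exactly one arc set. Let $f=f_{\mathcal C}$, which has degree five.

Given $\sigma\in\{0,1\}^V$, *select* at each $v$ the seven pairs of parity $\sigma_v$. There is a hierarchy whose clades include the selected pairs and the arc sets with both halves selected. By Observation 3.6, $f$ has a multilinear formula with the read vector $r^\sigma$ in the table below. The table also defines weights $\omega$ and a vector $\bar r$.

| variable | $r^\sigma$ | $\bar r$ | $\omega$ |
|---|---|---|---|
| $z_0$ | $1$ | $1$ | $1$ |
| $z_j$, $j\in J$ | $1$ | $1$ | $1600$ |
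| even pair at $v$ | $1+\sigma_v$ | $4/3$ | $203$ |
| odd pair at $v$ | $2-\sigma_v$ | $5/3$ | $200$ |
| $C_{uv}$ | $3+\sigma_u-2\sigma_v+\sigma_u\sigma_v$ | $8/3$ | $4$ |

The entry of $r^\sigma$ for an arc set is $1$, $3$ or $4$ when two, one or none of its halves are selected.

If $H$ is 3-colorable, then $\bar r$ is the average of $r^\sigma$ over the indicator vectors $\sigma$ of the three color classes. Note that $\bar r$ does not depend on the coloring.

Let $|\sigma|$ be the size of the support of $\sigma$, and let $e(\sigma)$ be the number of edges inside it. Summing the table gives
$$\omega\cdot r^\sigma=1+26705\nu-7|\sigma|+8e(\sigma),\qquad W:=\omega\cdot\bar r=1+26705\nu-\tfrac73\nu .$$
The number $W$ is an integer and is at most $26705\nu$.

Call a vector $r$ with entries in $\{0,\dots,4\}$ *locally feasible* if it is feasible on every set $T$ of variables with $2\le|T|\le43$ on which all its entries are at most $3$.

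**Lemma 6.1.** *There is an absolute constant $0<\delta<1$ with the following property. If $H$ has independence number at most $(1/3-\delta_0)\nu$, then every locally feasible $r$ satisfies $\omega\cdot r\ge(1+2\delta)W$.*

*Proof.* The independence number is at least $|\sigma|-e(\sigma)$. So every $\sigma$ satisfies $\omega\cdot r^\sigma\ge W+7\delta_0\nu$. Taking $2\delta=7\delta_0/26705$, it suffices to find $\sigma$ with $\omega\cdot r\ge\omega\cdot r^\sigma$.

If at most one entry of $r$ is below $4$, then $\omega\cdot r\ge6400(14\nu-1)$, and $\sigma=0$ works. Otherwise every entry is at least $1$, since a non-zero multiple of $f$ depends on every variable.

Suppose that all fourteen $z$-variables at $v$ have $r=1$. By Lemma 3.7, the pairs at $v$ with $r=1$ are clades of one hierarchy, so they are disjoint. There are thus at most seven of them, and if there are seven then they have the same parity. When there are seven, call $v$ *good* and let $\sigma_v$ be that parity. Call all other vertices *bad*, and put $\sigma_v=0$ for them.

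At a good vertex, $r\ge r^\sigma$ on the $z$-variables and on the pairs.

At a bad vertex, these variables contribute at least
$$\min\{14\cdot1600+22\cdot200,\ \ 15\cdot1600+14\cdot200\}=26800$$
to $\omega\cdot r$. They contribute $26621$ to $\omega\cdot r^\sigma$. The surplus of $179$ exceeds the possible deficit on the fourteen arc sets at this vertex, which is at most $14\cdot3\cdot4=168$.

It remains to show that $r_C\ge r^\sigma_C$ for an arc set $C$ between good vertices. This is clear if $r_C=4$. Otherwise apply Lemma 3.7 to $x_C$ together with the 28 $z$-variables and the 14 selected pairs at the two vertices. An element of an unselected half of $C$ lies in a selected pair whose other element is outside $C$. The only clade inside $C$ that contains this element is therefore a singleton. So $r_C\ge3$ if one half is unselected, and $r_C\ge4$ if both are. ∎

### 6.2 The composed polynomial

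Let $k>24$ and $\theta=k/24$. We choose the following constants in order. They depend only on $k$.

- An integer $t^*\ge\log_3\theta$ such that $\Pr[\operatorname{Bin}(t^*,1/10)<\log_{4/3}\theta]\le1/\theta$.
- $K=4\cdot6^{t^*}$ and $M_0=c_K\,43^{2K}$.
- An integer $M$ with $(M-M_0)(1+2\delta)\ge(1+\delta)M$.

Put $N_t=(MW)^t$, and let $i$ range over the variables of $f$. For $0\le t\le t^*$ and $\rho\ge1$, define $g_{t,\rho}$ as follows.

- If $t=0$ or $\rho\ge\theta$, then $g_{t,\rho}$ is a sum of $N_t$ fresh variables. We call it *terminal*, and we give each of its variables *load* $\rho$.
- Otherwise $g_{t,\rho}$ is the product composition of $f$ in which block $i$ consists of $\omega_iM$ disjoint copies of $g_{t-1,\rho\bar r_i}$. Variables keep their loads.

The reduction outputs $g=g_{t^*,1}$. Let $n$ be its number of variables.

All these polynomials are multilinear, and they are irreducible by Lemma 3.5. By induction they have no constant term and have coefficients in $\{0,1\}$. Indeed, a monomial of a composition determines the monomial of $f$, and the monomials of the factors, from which it arose.

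Also by induction, the loads in $g_{t,\rho}$ lie in $[\rho,3^t\rho]$ and sum to $\rho N_t$. So $g_{t,\rho}$ has between $N_t/3^t$ and $N_t$ variables. In particular, $n$ is polynomial in $\nu$. The degree of $g$ is at most the constant $d=(8000M)^{t^*}$, so its monomials can be listed in polynomial time.

**Lemma 6.2.** *Every load in $g$ is at most $\frac83\theta$, and $n\le2N_{t^*}/\theta$.*

*Proof.* The first claim follows from the stopping rule.

For the second, pick a variable with probability proportional to its load. This amounts to descending through the construction, choosing block $i$ at each step with probability $\omega_i\bar r_i/W$. With probability at least $2800/26705>1/10$, the block belongs to a pair, and $\rho$ is multiplied by at least $4/3$. The value of $\rho$ never decreases. By the choice of $t^*$, the final load is below $\theta$ with probability at most $1/\theta$.

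So the variables of load below $\theta$ have total load at most $N_{t^*}/\theta$. As loads are at least $1$, there are at most that many of them. There are also at most $N_{t^*}/\theta$ variables of load at least $\theta$. ∎

### 6.3 Completeness

**Lemma 6.3.** *If $H$ is 3-colorable, then $g$ has a multilinear read-$k$ formula.*

*Proof.* We prove the following by induction on $t$. For every $R\ge1$ there are $R$ multilinear formulas for $g_{t,\rho}$ in which each variable $y$ labels at most $(R+8)\operatorname{load}(y)/\rho$ leaves in total. The terminal case is immediate.

Otherwise take $R$ formulas for $f$, using the formula of each color class at most $\lceil R/3\rceil$ times. Let $R_i$ be the total number of occurrences of variable $i$ in them. For a $z$-variable, $R_i=R$ and $\bar r_i=1$. For any other variable, $R_i\le(R+2)\bar r_i$ and $\bar r_i\ge4/3$. In both cases
$$R_i+8\le(R+8)\,\bar r_i .$$

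For each factor of block $i$, the induction hypothesis supplies $R_i$ formulas. Replace each occurrence of variable $i$ by a product that contains one of these formulas for each factor, using each formula once. A variable $y$ in block $i$ then labels at most
$$(R_i+8)\frac{\operatorname{load}(y)}{\rho\bar r_i}\le(R+8)\frac{\operatorname{load}(y)}{\rho}$$
leaves, as claimed.

Taking $R=\rho=1$ bounds the number of reads by $9\cdot\frac83\theta=k$. ∎

### 6.4 Soundness

In this subsection $H$ has independence number at most $(1/3-\delta_0)\nu$.

**Lemma 6.4.** *Let $g_{t,\rho}$ be non-terminal. Suppose each factor $g'$ of each of its blocks has $\mu(g')\ge L$, where $L\le2^tN_{t-1}$. Then $\mu(g_{t,\rho})\ge(1+\delta)MW\cdot L$.*

*Proof.* Let $\Phi$ compute a non-zero multiple of $g_{t,\rho}$. Let $r_i$ be the least $a\in\{0,1,2,3\}$ such that block $i$ has at least $M_0$ factors that are $K$-light and have $\operatorname{occ}_\Phi\le a$. If there is no such $a$, put $r_i=4$. By Theorem 5.1, $r$ is locally feasible.

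If a factor is not $K$-light, its variables label more than $KN_{t-1}/3^{t-1}\ge4L$ leaves. Fewer than $M_0$ light factors of block $i$ have $\operatorname{occ}_\Phi<r_i$. So by Observation 3.2, for all but at most $M_0$ factors of block $i$, the variables of the factor label at least $r_iL$ leaves.

The factors are variable-disjoint. By Lemma 6.1, the size of $\Phi$ is therefore at least
$$\sum_i(\omega_iM-M_0)\,r_iL\ \ge\ (M-M_0)\,(\omega\cdot r)\,L\ \ge\ (1+\delta)MW\cdot L.\qquad∎$$

A terminal polynomial has $\mu\ge N_t$, since its non-zero multiples depend on all its variables. Lemma 6.4 then gives $\mu(g_{t,\rho})\ge N_t$ for all $t$ and $\rho$.

A second induction, on $j$, gives
$$\mu(g_{t,\rho})\ge(1+\delta)^jN_t\qquad\text{whenever }0\le j\le t\text{ and }3^j\rho\le\theta.\tag{6.1}$$
Indeed, for $j\ge1$ the polynomial is non-terminal. Since $\bar r_i\le3$, its factors satisfy the conditions for $j-1$. So Lemma 6.4 applies with $L=(1+\delta)^{j-1}N_{t-1}$.

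### 6.5 Conclusion

*Proof of Theorem 1.1.* Map $\varphi$ to $H$ by Lemma 2.2, and map $H$ to $g$. Item 1 is Lemma 6.3. If $\varphi$ is unsatisfiable, then (6.1) and Lemma 6.2 give
$$\mu(g)\ge(1+\delta)^{\lfloor\log_3(k/24)\rfloor}\cdot\frac{kn}{48}.$$
For $\eta=\frac12\log_3(1+\delta)$ and all large $k$, this is at least $k^{1+\eta}n$. ∎

*Proof of Theorem 1.2.* We may assume $\varepsilon\le1$. Add to $g$ a sum of $\lceil kn/\varepsilon\rceil$ fresh variables. The result has $n'$ variables, where $kn/\varepsilon\le n'\le3kn/\varepsilon$.

In the satisfiable case its formula size is at most $kn+n'\le(1+\varepsilon)n'$. In the unsatisfiable case, setting the new variables to zero shows that its formula size is at least $k^{1+\eta}n\ge(\varepsilon k^\eta/3)\,n'$. Choose $k$ with $\varepsilon k^\eta/3>C$. ∎

*Proof of Corollary 1.3.* Run the reconstruction algorithm on $g$ for its allotted time. Accept if it outputs a formula of size less than $k^{1+\eta}n$ that passes a randomized identity test against $g$. By Theorem 1.1, this decides 3-SAT with bounded error. ∎

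## 7 Read-$k$ testing

### 7.1 A matching problem

A *matching* on $J$ is a family of disjoint two-element subsets of $J$. It *serves* a set $C$ if one of its pairs is contained in $C$.

**Lemma 7.1.** *Let $k\ge3$. Given a family of sets, each of size $2$ or $k+1$, it is NP-hard to decide whether some matching serves all of them.*

*Proof.* We reduce from 3-SAT, at first using sets of sizes three and four.

For each Boolean variable, take a cycle of six new elements and include its six consecutive triples. A pair lies in at most two of these triples, and it lies in two only if it is an edge of the cycle. So a matching that serves all six triples contains one of the two perfect matchings of the cycle. These represent the two truth values. For each literal, fix an edge $Q$ of the cycle that is matched exactly when the literal is true.

For a clause whose literals have edges $Q_1,Q_2,Q_3$, take new elements $c$ and $a_i,b_i$ for $i\in[3]$. Include the set $\{c,a_1,a_2,a_3\}$ and the three sets $Q_i\cup\{a_i,b_i\}$.

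If literal $i$ is false, then $a_i$ must be matched to $b_i$. So if all three literals are false, the set $\{c,a_1,a_2,a_3\}$ is not served. If literal $i$ is true, match $a_i$ to $c$, and match $a_j$ to $b_j$ for $j\ne i$. This serves all four sets.

Finally, include $k-2$ disjoint two-element sets on new elements. Each of them must be a pair of the matching. Pad every earlier set to size $k+1$, using at most one element from each new pair. The added elements cannot help to serve a padded set. ∎

### 7.2 Proof of Theorem 1.4

Let $\mathcal C$ be an instance of Lemma 7.1. Let $T$ consist of all variables of $f_{\mathcal C}$ except $z_0$, and put $M=c_k|T|^{2k}$. Call a variable *tight* if it is $z_j$ with $j\in J$, or $x_C$ with $|C|=2$.

Let $h=w+y^k$, which is irreducible. Let $F$ be the product composition of $f_{\mathcal C}$ in which each tight block consists of $M$ copies of $h$, and each other block consists of $M$ single variables. A formula for $F$ can be written in polynomial time.

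Suppose a matching serves $\mathcal C$. Take a hierarchy in which its pairs are clades. Each $C$ is then a disjoint union of $|C|-1$ clades. By Observation 3.6, $f_{\mathcal C}$ has a multilinear formula that reads the tight variables once and the others at most $k$ times. Substitution gives a read-$k$ formula for $F$.

Conversely, let $\Phi$ be a read-$k$ formula for $F$. Every factor is $k$-light. A single variable has $\operatorname{occ}_\Phi\le k$. A copy of $h$ has $\operatorname{occ}_\Phi\le1$, because a non-zero multiple of $h$ needs $k$ leaves labelled $y$. By Theorem 5.1, the vector that equals $1$ on the tight variables and $k$ on the others is feasible on $T$.

Lemma 3.7 now gives a hierarchy in which every $C$ is a union of at most $|C|-1$ clades. So every $C$ contains a clade with more than one element, and hence a clade with exactly two. The two-element clades form a matching that serves $\mathcal C$. This proves the first statement.

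For the multilinear statement, take $k=3$ and use instead
$$h=\prod_{i=1}^5y_i+\prod_{i=1}^5(y_i+1).$$
This polynomial has a multilinear read-2 formula. It is irreducible, because its two coefficients as a polynomial in $y_1$ are coprime. We only need to check again that $\operatorname{occ}_\Phi(h)\le1$ in a read-3 formula $\Phi$.

We claim that a formula for a non-zero multiple of $h$ reads at most two of the $y_i$ only once. Suppose instead that it reads $y_1,y_2,y_3$ once each. Work over the field of rational functions in the other variables. Factors of read-once polynomials are read-once [20, Lemma 3.12], so
$$h=\alpha\,y_1y_2y_3+\beta\,(y_1+1)(y_2+1)(y_3+1)$$
is read-once. Here $\alpha=y_4y_5$, $\beta=(y_4+1)(y_5+1)$ and $\alpha+\beta$ are all non-zero.

A read-once polynomial of degree three in three variables is a constant plus a product of two non-constant variable-disjoint polynomials [20, Lemma 3.9]. One of the two is linear in a single variable, say $y_1$. So for some $a$ the polynomial
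$$a\alpha\,y_2y_3+(a+1)\beta\,(y_2+1)(y_3+1)$$
is constant. The coefficient of $y_2$ forces $a=-1$. The coefficient of $y_2y_3$ is then non-zero, a contradiction. This proves the claim.

Thus any subformula that computes a non-zero multiple of $h$ reads at least three of the five variables at least twice. Two disjoint such subformulas would together read some variable at least four times. Hence $\operatorname{occ}_\Phi(h)\le1$. ∎
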